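# GLOBAL MULTI-OBJECTIVE SIMULATION OPTIMIZATION: A SHORT PROOF OF THE ONDES–HUNTER ERROR BOUND

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider minimizing one or more Lipschitz objectives on a compact set by simulating each point of a finite low-dispersion design equally often and returning the points whose sample means are nondominated. For independent and identically distributed replications with uniformly sub-exponential errors, Ondes and Hunter [2025] give a finite-time probabilistic bound on the optimality gap of the returned set. Under their assumptions, we (i) prove this bound from one set inclusion and a union bound, and (ii) remove a factor depending on the number of objectives from its discretization term. Separately, we (iii) derive their fixed-precision and fixed-budget allocation rules with explicit absolute constants. The rules also hold with their constants for Laplace and normal errors. With the normal constant and a single objective, we prove the fixed-precision rule only for error probabilities up to $2e^{-4/3}\approx0.527$.

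## 1 Introduction

In multi-objective simulation optimization (MOSO), several objectives are observed through a noisy simulation, and one seeks the decisions whose expected objective vectors are nondominated. The most basic method fixes $m$ feasible points, takes $n$ replications at each, and keeps the points that appear nondominated. It can err by omitting good points (*false exclusion*) or by keeping poor ones (*false inclusion*).

Ondes and Hunter [2025], henceforth OH, introduce an optimality gap $G_m(b)$ that measures both errors. Their main probabilistic bound [OH, Theorem 2] extends the single-objective analysis of Yakowitz et al. [2000]. It concerns $d$ Lipschitz objectives of $q$ variables, a low-dispersion design, and independent and identically distributed (iid) replications with uniformly sub-exponential errors. In the notation of Sections 2–4, it states that for all $\delta>0$,

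$$\mathrm P\Big\{G_m(b)>\Big(\frac{\tilde c_q\ell}{\lfloor m^{1/q}\rfloor}+2\delta\Big)d^{1/p}\Big\}\le 2dm\exp\Big(-n\kappa_1\min\Big\{\frac{\delta^2}{\eta_1^{*2}},\frac{\delta}{\eta_1^*}\Big\}\Big).\tag{1}$$

For sub-Gaussian errors, the right side becomes $2dm\exp(-n\kappa_2\delta^2/\eta_2^{*2})$.

The proof in OH passes through their Theorem 1, Lemmas 1–5, and Proposition 1. It identifies the two terms of the gap with Hausdorff distances and splits off a discretization error. It transfers distances between sets to distances between their upper images, and then treats false exclusion and false inclusion through a tube around the discretized Pareto set.

We replace these steps with one observation. Shift the true objective vector of any design point upward by the range of the estimation errors. The shifted point, and every point above it, lies in *both* sets to which the gap measures distance (Lemma 1). One point therefore bounds both distances, and a union bound finishes the proof (Theorem 1). The whole argument is in Section 5. Its only outside inputs are the scalar Bernstein and Hoeffding inequalities, which OH also use and which Appendix A rederives.

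The underlying comparison is classical when $d=1$: an empirical minimizer is suboptimal by at most twice the uniform estimation error. Vector versions are also known. Súkeník and Lampert [2022, Section 4.3] show that each Pareto optimal hypothesis is nearly matched by an empirically Pareto optimal one. Building on Auer et al. [2016], Ararat and Tekin [2023, Theorem 6.1] compare pairs of designs to show that equal sampling on a finite set yields both approximate coverage and approximate optimality. Measuring quality by a shift is the idea behind the additive $\varepsilon$-indicator [Zitzler et al., 2003]. We claim none of these ideas. Our contribution is the single inclusion that controls the entire OH gap, in every $p$-norm, with no intermediate error decomposition.

A later posting, apparently a revision of OH, studies an "exclusion–inclusion gap" [Ondes, n.d.]. We have seen only part of its abstract, which again describes an error decomposition. Our detailed comparisons and all numbering refer to the October 2025 text.

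Sections 2–4 give the setting, and Section 5 proves the main bound. Section 6, which that proof does not use, treats the choice of $m$ and $n$. Section 7 concludes.

## 2 Problem context

The problem is

$$\text{minimize}\quad f(x)=\mathrm E[F(x,\xi)]\in\mathbb R^d\quad\text{s.t.}\quad x\in\mathcal X\subset\mathbb R^q.$$

Fix a design $\mathcal X_m\subseteq\mathcal X$ of $m\ge1$ points and a budget $b\ge m$, and put $n=\lfloor b/m\rfloor$. The algorithm computes $\bar F(x)=n^{-1}\sum_{j=1}^nF(x,\xi_j)$ for each $x\in\mathcal X_m$ and returns

$$\hat{\mathcal E}=\{u\in\mathcal X_m:\ \text{no }\bar F(x)\text{ with }x\in\mathcal X_m\text{ dominates }\bar F(u)\}.$$

### 2.1 Notation and terminology

The relations $\leqq$ and $\geqq$ are componentwise, and $y$ *dominates* $y'$ if $y\leqq y'$ and $y\ne y'$. The vector of ones is $1_d$. For $\mathcal S\subseteq\mathbb R^d$, let $\mathcal S_{\mathrm N}$ be the set of its nondominated points, $\mathcal S^c$ its complement, and

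$$\mathcal S^\uparrow=\{y+v:y\in\mathcal S,\ v\geqq0\},\qquad \mathcal S^\downarrow=\{y-v:y\in\mathcal S,\ v\geqq0\}.$$

The Pareto set is $\mathcal P=f(\mathcal X)_{\mathrm N}$, and its discretized counterpart is $\mathcal P_m=f(\mathcal X_m)_{\mathrm N}$. For $1\le p\le\infty$, write $\mathbb D_p(\mathcal S,\mathcal T)=\sup_{y\in\mathcal S}\inf_{z\in\mathcal T}\|y-z\|_p$, and read $d^{1/\infty}$ as $1$.

We use one elementary fact:

$$\mathcal S\subseteq(\mathcal S_{\mathrm N})^\uparrow\quad\text{for finite }\mathcal S.\tag{2}$$

Indeed, among the points of $\mathcal S$ that are $\leqq$ a given $y\in\mathcal S$, one with the least coordinate sum is nondominated.

## 3 The performance indicator

Let $\hat{\mathcal U}$ consist of those $u\in\hat{\mathcal E}$ for which $f(u)$ dominates no point of $f(\hat{\mathcal E})$. We will use only that $\hat{\mathcal U}\subseteq\hat{\mathcal E}$. Set

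$$\mathcal A=f(\hat{\mathcal E})^\uparrow,\qquad \mathcal B=\mathrm{cl}\big((f(\hat{\mathcal U})^{\downarrow})^c\big)\cap\mathcal P_m^\uparrow .$$

The optimality gap [OH, equation (3)] is

$$G_m(b)=\max\{\mathbb D_p(\mathcal P^\uparrow,\mathcal A),\ \mathbb D_p(\mathcal P^\uparrow,\mathcal B)\}.$$

The first distance accounts for false exclusion and the second for false inclusion. The gap is measurable because it depends on the sample only through the random subset $\hat{\mathcal E}$ of the finite set $\mathcal X_m$.

## 4 Assumptions for analysis

Fix $p,r\in[1,\infty]$ and write $\nu=\lfloor m^{1/q}\rfloor$. Let $Z_{jk}(x)=F_k(x,\xi_j)-f_k(x)$ be the error of replication $j$ on objective $k$, and let $\bar Z=\bar F-f$.

**Assumption 1.** *The set $\mathcal X$ is nonempty and compact, and there is $\ell>0$ such that $\|f(x)-f(x')\|_p\le\ell\|x-x'\|_r$ for all $x,x'\in\mathcal X$.*

**Assumption 2.** *The dispersion $t=\mathbb D_r(\mathcal X,\mathcal X_m)$ is at most $\tilde c_q/\nu$, where $\tilde c_q>0$ does not depend on $m$.*

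**Assumption 3.** *For each $x$ and $k$, the errors $Z_{1k}(x),\dots,Z_{nk}(x)$ are iid with mean zero.*

For $i=1,2$, define $\|Z\|_{\psi_i}=\inf\{s>0:\mathrm E\exp(|Z/s|^i)\le2\}$ and $\eta_i^*=\sup_{x,k}\|Z_{1k}(x)\|_{\psi_i}$.

**Assumption 4.** *The errors are uniformly sub-exponential: $0<\eta_1^*<\infty$.*

We call the errors *sub-Gaussian* if also $\eta_2^*<\infty$. Dependence across points and objectives is unrestricted. OH further assume that $\bar F$ is semicontinuous and that $m>1$; we need neither condition.

Bernstein's inequality [Vershynin, 2018, Section 2.8] gives an absolute constant $\kappa_1>0$ such that, for all $x$, $k$, and $\delta>0$,

$$\mathrm P\{|\bar Z_k(x)|\ge\delta\}\le2\exp\big(-n\kappa_1\min\{(\delta/\eta_1^*)^2,\ \delta/\eta_1^*\}\big).\tag{3}$$

For sub-Gaussian errors, Hoeffding's inequality [Vershynin, 2018, Section 2.6] gives an absolute constant $\kappa_2>0$ such that

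$$\mathrm P\{|\bar Z_k(x)|\ge\delta\}\le2\exp\big(-n\kappa_2(\delta/\eta_2^*)^2\big).\tag{4}$$

In Section 5, $\kappa_1$ and $\kappa_2$ may be any constants for which (3) and (4) hold, including constants tailored to a family of distributions.

## 5 Upper bounds on the optimality gap

Let $W\in\mathbb R^d$ record the range of the estimation errors on each objective:

$$W_k=\max_{x\in\mathcal X_m}\bar Z_k(x)-\min_{x\in\mathcal X_m}\bar Z_k(x).$$

The following Lemma 1 requires only that $\mathcal X_m$ be nonempty and finite.

**Lemma 1.** *For every realization of the sample, $f(\mathcal X_m)^\uparrow+W\subseteq\mathcal A\cap\mathcal B$.*

*Proof.* Let $x\in\mathcal X_m$ and $z\geqq f(x)+W$. Since $W\geqq\bar Z(x)-\bar Z(u)$,

$$z-f(u)\geqq\bar F(x)-\bar F(u)\qquad\text{for all }u\in\mathcal X_m.\tag{5}$$

For *some* $u\in\hat{\mathcal E}$, *every* coordinate of the right side is nonnegative, by (2) applied to $\bar F(\mathcal X_m)$. Hence $z\in\mathcal A$.

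For *every* $u\in\hat{\mathcal E}$, *some* coordinate of the right side is nonnegative, because $\bar F(x)$ does not dominate $\bar F(u)$. Hence $z+\theta1_d\notin f(\hat{\mathcal U})^\downarrow$ for all $\theta>0$, so $z\in\mathrm{cl}((f(\hat{\mathcal U})^{\downarrow})^c)$. Also $z\geqq f(x)\in\mathcal P_m^\uparrow$ by (2). Hence $z\in\mathcal B$. □

**Theorem 1.** *Under Assumption 1, every realization of the sample satisfies*

$$G_m(b)\le\ell t+\|W\|_p.\tag{6}$$

*Under Assumptions 1–4, for all $m,n\ge1$ and $\delta>0$,*

$$\mathrm P\Big\{G_m(b)>\frac{\tilde c_q\ell}{\lfloor m^{1/q}\rfloor}+2\delta d^{1/p}\Big\}\le2dm\exp\Big(-n\kappa_1\min\Big\{\frac{\delta^2}{\eta_1^{*2}},\frac{\delta}{\eta_1^*}\Big\}\Big).\tag{7}$$

*For sub-Gaussian errors, the right side may be replaced by $2dm\exp(-n\kappa_2\delta^2/\eta_2^{*2})$.*

*Proof.* Write any $y\in\mathcal P^\uparrow$ as $y=f(x^*)+v$ with $x^*\in\mathcal X$ and $v\geqq0$. Choose $x\in\mathcal X_m$ with $\|x-x^*\|_r\le t$. By Lemma 1, the point $z=f(x)+v+W$ lies in both $\mathcal A$ and $\mathcal B$, and

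$$\|z-y\|_p\le\|f(x)-f(x^*)\|_p+\|W\|_p\le\ell t+\|W\|_p.$$

This proves (6).

If all $dm$ numbers $|\bar Z_k(x)|$ with $x\in\mathcal X_m$ are less than $\delta$, then $\|W\|_p\le2\delta d^{1/p}$, and (6) with Assumption 2 rules out the event in (7). A union bound using (3), or (4) in the sub-Gaussian case, completes the proof. □

Because $d^{1/p}\ge1$, the event in (1) is contained in the event in (7). Thus Theorem 1 gives both forms of [OH, Theorem 2] with the same constants. Its threshold is strictly smaller when $d>1$ and $p<\infty$.

## 6 Balancing design points and replications

Throughout this section Assumptions 1–4 hold, with Assumption 2 imposed on the design of the selected size. We first obtain a convergence rate directly from Theorem 1.

**Corollary 1.** *For $\tau\in(0,1]$ and $\alpha\in(0,1)$, put $\delta=\tau/(4d^{1/p})$ and*

$$m=\big(\lceil2\tilde c_q\ell/\tau\rceil+1\big)^q,\qquad n=\Big\lceil\kappa_1^{-1}\max\{(\eta_1^*/\delta)^2,\ \eta_1^*/\delta\}\ln(2dm/\alpha)\Big\rceil,\qquad b=mn.$$

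*Then $\mathrm P\{G_m(b)>\tau\}\le\alpha$ and*

$$b\le C\,\tau^{-(q+2)}\,d^{2/p}\ln\frac{2d}{\alpha\tau},$$

*where $C$ depends only on $q$, $\tilde c_q\ell$, $\eta_1^*$, and $\kappa_1$.*

*Proof.* Each term of the threshold in (7) is at most $\tau/2$, and the right side of (7) is at most $\alpha$. The budget bound follows from $m\le(2\tilde c_q\ell+2)^q\tau^{-q}$ and the formula for $n$. □

With $\ell$, $\eta_1^*$, and the other parameters fixed, this budget is $O(d^{2/p}\ln d)$. The budgets in [OH, Corollary 1] have order $d^{(q+2)/p}\ln d$ for $p<\infty$, and order $(\ln d)^{q/(q-\epsilon)}$ for $p=\infty$, where $\epsilon\in(0,1)$.

The particular allocations of OH round $n$ down, which requires care. Their inequality (29) needs $\lfloor b/m\rfloor\ge\kappa_1^{-1}\nu^2\ln g(b)$ for an auxiliary function $g$, but their choice of $m$ ensures this only without the floor. For example, $q=1$, $\kappa_1=1/2$, $g(b)=b$, and $b=310$ give $m=3$ and $n=103$, whereas $18\ln310>103.2$. We absorb the rounding by saving a factor of two in the union bound.

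Call a pair $(\eta,\kappa)$ of positive numbers *admissible* if, for all $x$ and $k$,

$$\mathrm E\,e^{sZ_{1k}(x)}\le\exp\big(s^2\eta^2/(4\kappa)\big)\qquad\text{for }|s|\le2\kappa/\eta,\tag{8}$$

and either $\kappa\le\ln2$, or the errors are normal and $(\eta,\kappa)=(\eta_2^*,4/3)$. Appendix A verifies that the following pairs are admissible.

| Errors | $\eta$ | $\kappa$ |
|---|---|---|
| sub-exponential | $\eta_1^*$ | any value in $(0,1/4]$ |
| sub-Gaussian | $\eta_2^*$ | any value in $(0,1/4]$ |
| Laplace | $\eta_1^*$ | $1/2$ |
| normal | $\eta_2^*$ | $4/3$ |

The first two rows supply the absolute constants that OH leave unspecified, so admissibility places no new assumption on the errors. The last two rows are the values used by OH. For an admissible pair, put $c=\tilde c_q\ell+2\eta$ and $\tau^*=cd^{1/p}/\nu$.

**Lemma 2.** *If $(\eta,\kappa)$ is admissible and $n=\lfloor b/m\rfloor\ge1$, then*

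$$\mathrm P\{G_m(b)>\tau^*\}\le2dm\exp\big(-\kappa b/m^{1+2/q}\big).$$

*Proof.* Put $\rho=\kappa/\nu^2$, so that $(n+1)\rho\ge\kappa b/m^{1+2/q}$. By (6) and a union bound over $k$, it suffices to prove

$$\mathrm P\{W_k>2\eta/\nu\}\le2m\,e^{-(n+1)\rho}.\tag{9}$$

Let $s=2\kappa/(\eta\nu)$. With extrema taken over $\mathcal X_m$, the arithmetic–geometric mean inequality gives

$$e^{snW_k/2}\le\tfrac12\big(e^{sn\max_x\bar Z_k(x)}+e^{-sn\min_x\bar Z_k(x)}\big)\le\sum_{x\in\mathcal X_m}\cosh\big(sn\bar Z_k(x)\big).$$

By (8) and independence of the replications, each summand has mean at most $e^{n\rho}$. Since $s\eta/\nu=2\rho$, Markov's inequality bounds the left side of (9) by $me^{-n\rho}$. This proves (9) whenever $\rho\le\ln2$.

Only normal errors with $\nu=1$ and $\rho=4/3$ remain. Here $\bar Z_k(x)$ has variance at most $3\eta^2/(8n)$. With $a=\sqrt{8n/3}$, the standard normal tail bound gives

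$$\mathrm P\{|\bar Z_k(x)|>\eta\}\le\frac{2e^{-a^2/2}}{a\sqrt{2\pi}}\le2e^{-4(n+1)/3},$$

because $a\sqrt{2\pi}>4>e^{4/3}$. A union bound over $x$ yields (9). □

The fixed-precision and fixed-budget rules now follow by substitution.

**Theorem 2.** *Let $(\eta,\kappa)$ be admissible, $\tau>0$, and $\alpha,\epsilon\in(0,1)$. If $\kappa=4/3$ and $d=1$, assume also that $\alpha\le2e^{-4/3}$. Define*

$$M=\Big(\frac{cd^{1/p}}{\tau}+1\Big)^q+1,\qquad b_{\alpha,\tau}=\frac{M^{1+2/q}}{\kappa}\ln\frac{2dM}{\alpha},$$

$$b_\alpha=\min\Big\{\beta\ge b_{\alpha,\tau}:\ \kappa\beta^{1-\epsilon/q}-\frac{\epsilon}{q+2}\ln\beta\ge\ln\frac{2d}{\alpha}\Big\}.$$

*For any integer $b\ge b_\alpha$, take $m=\lfloor\max\{b^{\epsilon/(q+2)},M\}\rfloor$ and $n=\lfloor b/m\rfloor$. Then $n\ge1$ and*

$$\mathrm P\{G_m(b)>\tau\}\le\mathrm P\{G_m(b)>\tau^*\}\le\alpha.$$

*Proof.* The hypotheses give $\kappa\le L:=\ln(2d/\alpha)$, and hence $b_\alpha\ge b_{\alpha,\tau}>1$. The function

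$$h(\lambda)=\kappa e^{(1-\epsilon/q)\lambda}-\frac{\epsilon\lambda}{q+2}$$

is convex, and $h(0)\le L\le h(\ln b_\alpha)$. Therefore $h(\ln b)\ge L$, which says that

$$\kappa b\ge\mu^{1+2/q}\ln(2d\mu/\alpha)\tag{10}$$

for $\mu=b^{\epsilon/(q+2)}$. Inequality (10) also holds for $\mu=M$, since $b\ge b_{\alpha,\tau}$. Its right side increases in $\mu\ge1$, so it holds for $\mu=m$.

It follows that $b\ge m$, and Lemma 2 gives $\mathrm P\{G_m(b)>\tau^*\}\le\alpha$. Finally, $m>M-1$ implies $\nu>cd^{1/p}/\tau$, so $\tau^*<\tau$. □

The budget $b^*$ in [OH, Theorem 3] is an integer no smaller than $b_\alpha$, so Theorem 2 covers it. Their additional threshold $b_\tau$ is not needed. The next result is the rule of [OH, Theorem 4].

**Theorem 3.** *Let $(\eta,\kappa)$ be admissible and $b\ge2$. If $m=\lfloor(\kappa b/\ln b)^{q/(q+2)}\rfloor\ge1$ and $n=\lfloor b/m\rfloor\ge1$, then $\mathrm P\{G_m(b)>\tau^*\}\le2d/n$.*

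*Proof.* Since $\kappa b/m^{1+2/q}\ge\ln b$, Lemma 2 bounds the probability by $2dm/b\le2d/n$. □

## 7 Concluding remarks

False exclusion and false inclusion are controlled by the same inequality (5), read with its quantifiers in two orders. The resulting bound (6) holds for any estimator of $f$ on the design, because its proof never uses that $\bar F$ is a sample mean. It also depends only on differences of errors between points. An error component shared by all points, as may occur under common random numbers, therefore contributes nothing to it.

## A Constants in the concentration inequalities

We verify (8) for the four rows of the table in Section 6. These computations are standard; see Vershynin [2018, Chapter 2] and [OH, Appendix A]. Write $Z=Z_{1k}(x)$ and rescale so that $\eta=1$. Condition (8) remains true when $\kappa$ decreases.

**Example A.1** (sub-exponential error). Here $\mathrm EZ=0$ and $\mathrm Ee^{|Z|}\le2$. For $|s|\le1$,

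$$\mathrm Ee^{sZ}\le1+s^2\sum_{j\ge2}\frac{\mathrm E|Z|^j}{j!}\le1+s^2\le e^{s^2}.$$

Thus (8) holds with $\kappa=1/4$.

**Example A.2** (sub-Gaussian error). Here $\mathrm EZ=0$ and $\mathrm Ee^{Z^2}\le2$. For $|s|\le1$, the inequality $e^a\le a+e^{a^2}$ and Jensen's inequality give $\mathrm Ee^{sZ}\le2^{s^2}\le e^{s^2}$. For $|s|>1$, the inequality $sZ\le s^2/4+Z^2$ gives $\mathrm Ee^{sZ}\le2e^{s^2/4}\le e^{s^2}$. Thus (8) holds with $\kappa=1/4$, for all real $s$.

**Example A.3** (Laplace and normal errors). A Laplace variable with scale $\beta$ has $\psi_1$-norm $2\beta$, so $\beta\le1/2$. For $|s|\le1$,

$$\mathrm Ee^{sZ}=(1-s^2\beta^2)^{-1}\le e^{2s^2\beta^2}\le e^{s^2/2},$$

which gives $\kappa=1/2$. A centered normal variable with variance $\sigma^2$ has $\psi_2$-norm $\sqrt{8/3}\,\sigma$, so $\sigma^2\le3/8$. Then $\mathrm Ee^{sZ}\le e^{3s^2/16}$ for all $s$, which gives $\kappa=4/3$.

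These computations also prove (3) and (4) with explicit constants. By (8) and Markov's inequality,

$$\mathrm P\{|\bar Z_k(x)|\ge\delta\}\le2\exp\big(-n(s\delta-s^2/(4\kappa))\big)\qquad\text{for }0\le s\le2\kappa.$$

Taking $s=2\kappa\min\{\delta,1\}$ gives (3). When (8) holds for all real $s$, the restriction $s\le2\kappa$ disappears, and $s=2\kappa\delta$ gives (4).

We omit the value $\kappa_2=0.9999$ that OH list for Rademacher errors, because it does not satisfy (4). In that case $\eta_2^{*2}=1/\ln2$. Setting $\delta=a/\sqrt n$, applying the central limit theorem, and letting $a\to\infty$ shows that (4) requires $\kappa_2\le1/(2\ln2)\approx0.721$.

## References

Ç. Ararat and C. Tekin. Vector optimization with stochastic bandit feedback. In *Proceedings of the 26th International Conference on Artificial Intelligence and Statistics*, 2023. arXiv:2110.12311.

P. Auer, C.-K. Chiang, R. Ortner, and M. M. Drugan. Pareto front identification from stochastic bandit feedback. In *Proceedings of the 19th International Conference on Artificial Intelligence and Statistics*, PMLR 51:939–947, 2016.

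B. E. Ondes (full author list and date not confirmed). The exclusion-inclusion gap for evaluating finite Pareto approximations in multiobjective stochastic optimization. Optimization Online, n.d. https://optimization-online.org/?p=32137.

B. E. Ondes and S. R. Hunter. Global multi-objective simulation optimization: Error bounds and convergence rates. Optimization Online, preprint of October 7, 2025.

P. Súkeník and C. H. Lampert. Generalization in multi-objective machine learning, 2022. arXiv:2208.13499.

R. Vershynin. *High-Dimensional Probability: An Introduction with Applications in Data Science*. Cambridge University Press, 2018.

S. Yakowitz, P. L'Ecuyer, and F. Vázquez-Abad. Global stochastic optimization with low-dispersion point sets. *Operations Research*, 48(6):939–950, 2000.

E. Zitzler, L. Thiele, M. Laumanns, C. M. Fonseca, and V. Grunert da Fonseca. Performance assessment of multiobjective optimizers: An analysis and review. *IEEE Transactions on Evolutionary Computation*, 7(2):117–132, 2003.
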